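# Exact Robustness Verification with Convex Programs of Logarithmic Average Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric verifiers compute the robustness of a ReLU network by solving convex programs over the activation regions near an input. Lim, Urtasun and Yumer (2020) proved that the programs of their LayerCert algorithm inject into those of GeoCert, with each constraint set contained in that of its image. For a network with $N$ neurons, these programs still have up to $N+1$ constraints. We construct a further injection of this kind into LayerCert, from programs with at most $1+\log_2 R$ constraints on average, where $R$ is the number of regions that meet the certified ball. On every instance, the total program size falls by a factor of at least $(N+1)/(2+2\log_2R)$. The result holds for every norm, depth and input dimension, with no assumption on ties or general position. For certifying a radius, each program is solved once. For measuring an unknown radius, we give an incremental algorithm with the same guarantee and non-incremental ones with at most logarithmic overhead. The bound is asymptotically sharp, including its constant, among methods that exclude faces using subsets of GeoCert's constraints.

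## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^C$ be a ReLU classifier with $N$ hidden neurons, and let $x$ be an input with $f_y(x)>f_c(x)$ for all $c\ne y$. For a norm $\|\cdot\|$, the robustness at $x$ is

$$\epsilon^*=\min\{\|v-x\| : f_c(v)\ge f_y(v)\text{ for some }c\ne y\}\in(0,\infty].$$

Given a finite bound $U>0$, an exact verifier must output $r=\min(U,\epsilon^*)$. When $U\le\epsilon^*$ it *certifies* the radius $U$, and otherwise it *measures* $\epsilon^*$.

GeoCert (Jordan et al., 2019) visits activation regions in order of distance and solves a convex program for each candidate face. LayerCert (Lim et al., 2020) organizes this search by layers. Its main guarantee, Theorem 4.2 of that paper, excludes certain ties and then shows that the programs of LayerCert-Basic are no more numerous and no larger than GeoCert's. The theorem does not quantify a saving, and a program in the last layer still has a constraint for every neuron.

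We show that few of these constraints are needed. Inside a ball, a neuron's constraint matters to a region only if flipping that neuron gives another region that meets the ball. The relevant constraints are therefore edges of a subgraph of the hypercube, and such a subgraph on $R$ vertices has average degree at most $\log_2R$. An algorithm must, however, find these edges without solving large programs and without knowing $r$. We obtain three results.

1. **An injection with logarithmic average size** (Theorem 4.2). LazyCert forms $M$ programs, which inject into LayerCert's with containment of constraints. They have at most $M(1+\log_2R)$ constraints in total, while their images have at least $M(N+1)/2$. LazyCert re-optimizes a program whenever it adds a constraint to it.
2. **Bounds without re-optimization** (Theorems 5.1 and 5.2). For certification, SweepCert has the same guarantee and solves each program once. For measurement, it solves $O((N+C)R)$ programs of average size below $2+\log_2R$, or $O(M\log N)$ programs of average size below $2+\log_2M$.
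3. **Sharpness** (Theorem 6.1). Among methods that exclude faces by subprograms of GeoCert's, neither $M$ nor $M(1+\log_2R)$ can be lowered by a constant factor.

For example, if $N=300$ and $R\le10^6$, our programs average at most 21 constraints, while their images average more than 150.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. A *program* minimizes $\|v-x\|$ subject to linear constraints. Its *size* is the number of these constraints, and its value is $\infty$ if it is infeasible. An equation counts as one constraint and contains both of its inequalities. A test for the emptiness of a face counts as a program with the constraints of that face.

## 2. Related work

Later region-traversal methods include those of Vincent and Schwager (2021) and Xu et al. (2021), the layerwise enumeration of Wei et al. (2026), and the nested reverse search of Li et al. (2026). Their programs can have order $N$ constraints. Yarbrough et al. (2026) use halfspace intersection, whose worst-case cost is exponential in the dimension. Fromherz et al. (2021) use only projections onto hyperplanes, but may return "unknown". For hardness results, see Froese et al. (2026).

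Our search tree is not new. Inserting one hyperplane at a time, and using a stored point to avoid one of the two tests, is the method of Rada and Černý (2018) for arrangements. Bak et al. (2020) use it for networks and keep only the constraints that caused a split. This can still leave $\Omega(N)$ constraints on average when $R=N+1$, as happens for $N$ increasing thresholds on a line.

The closest work on program size is the redundancy removal of Clarkson (1994), from which we take the ray-shooting step, and the cell enumeration of Sleumer (1998) for a single arrangement in fixed dimension. The idea of charging work to facets comes from this line of work. Cells of an arrangement have at most $2n$ facets on average (Fukuda et al., 1991), and Gaines and Bi (2026) state this bound for generic deep networks. We do not use such bounds. They give no saving when $N\le2n$, as in the MNIST experiments of Lim et al.

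Reading adjacency from sign vectors is standard (see Berzins, 2023), as is restarting a beam search with weaker pruning (Zhang, 1998). The hypercube inequality is classical (Harper, 1964; Hart, 1976). To our knowledge, no earlier exact verifier has an average program size bounded logarithmically in the local number of regions.

## 3. Local Structure of ReLU Networks

### 3.1 Patterns and Regions

Number the hidden neurons layer by layer, and let $N_l$ be the last index in layer $l$. Let $z_i(v)$ be the pre-activation of neuron $i$.

**Definition 3.1** (Patterns). A *pattern* is a vector $\sigma\in\{-1,1\}^j$ with $0\le j\le N$. Replace the ReLU of each neuron $t\le j$ by the identity if $\sigma_t=1$ and by zero otherwise. This turns $z_i$ into an affine function $z_i^\sigma$ for $i\le\min(j+1,N)$. If $j=N$, the pattern is *full*, and $f$ becomes an affine map $f^\sigma$. The $i$-th *constraint* of $\sigma$ is $\sigma_iz_i^\sigma(v)\ge0$. The *region* $P_\sigma$ is the polyhedron defined by all $j$ constraints.

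Write $\sigma^{(i)}$ for $\sigma$ with entry $i$ flipped. Write $d(\sigma)$ for the distance from $x$ to $P_\sigma$.

**Definition 3.2** (Local patterns and neighbors). For $\rho\ge0$ and $\sigma$ of length $j$, let

$$\mathcal A_j(\rho)=\{\tau\in\{-1,1\}^j:d(\tau)<\rho\},\qquad I_\rho(\sigma)=\{i\in[j]:\sigma^{(i)}\in\mathcal A_j(\rho)\}.$$

A pattern is *local* if its distance is less than $r$. Set

$$R_j=|\mathcal A_j(r)|,\qquad R=R_N,\qquad M=\sum_{j=0}^{N-1}R_j+(C-1)R.$$

Regions are closed, as in LayerCert's programs, so lower-dimensional regions are counted. Each region is the union of the regions of its two one-step extensions. Hence $1=R_0\le\dots\le R_N\le2^N$ and $M\le(N+C-1)R$.

### 3.2 The Constraints That Matter

Let $u\in P_\sigma$ and $w\notin P_\sigma$, and put $g_i=\sigma_iz_i^\sigma$. Define $\texttt{exit}(\sigma,u,w)$ to be an index that minimizes

$$t_i=\frac{g_i(u)}{g_i(u)-g_i(w)}$$

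among those with $g_i(w)<0$. It names a constraint through which the segment from $u$ to $w$ leaves $P_\sigma$.

**Lemma 3.3.** If $\|u-x\|<\rho$ and $\|w-x\|\le\rho$, then $\texttt{exit}(\sigma,u,w)\in I_\rho(\sigma)$. Consequently, if $d(\sigma)<\rho$, every point within distance $\rho$ of $x$ that satisfies the constraints indexed by $I_\rho(\sigma)$ lies in $P_\sigma$.

**Lemma 3.4** (Edge-isoperimetric inequality). Every nonempty $S\subseteq\{-1,1\}^j$ satisfies

$$\sum_{\sigma\in S}|\{i:\sigma^{(i)}\in S\}|\le|S|\log|S|.$$

Our algorithms store, for each pattern $\pi$ that they reach, a point $u(\pi)\in P_\pi$ nearest to $x$.

**Definition 3.5** (Tests). Let $\pi$ have length $j-1<N$. Put $s=1$ if $z_j(u(\pi))\ge0$ and $s=-1$ otherwise. The *inherited child* of $\pi$ is $(\pi,s)$, and the *tested child* is $\bar\pi=(\pi,-s)$. The *neuron test* of $\pi$ is the pair $(\pi,g)$ with $g=-sz_j^\pi$.

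A full pattern $\pi$ has $C-1$ *decision tests* $(\pi,g)$, with $g=f_c^\pi-f_y^\pi$ for $c\ne y$.

For a test $(\pi,g)$ and an index set $J$, let $\Pi(\pi,g,J)$ be the program

$$\min\|v-x\|\quad\text{s.t.}\quad g(v)\ge0,\qquad \pi_iz_i^\pi(v)\ge0\ \ (i\in J).$$

The inherited child needs no program, because $u(\pi)$ is also a nearest point of its region. The local patterns have exactly $M$ tests in total.

## 4. Exploring Regions with Small Programs

### 4.1 Prior Work: LayerCert

We compare with LayerCert-Basic (Algorithm 2 of Lim et al.), with the distance priority and the formulations used in their Theorem 4.2. It processes patterns whose lengths are among the $N_l$. We need three facts about it.

**(L1)** It processes every local pattern of length $N_l$, for every $l$. By Theorem 4.1 of Lim et al., it goes through the full patterns in order of distance. It cannot stop at a distance below $r$, and a pattern is queued only after its parent in the preceding layer has been processed.

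**(L2)** When it processes $A$ of length $N_l$, it considers $\tau=A^{(i)}$ for every neuron $i$ in layer $l$. Unless $\tau$ is marked, it solves the *face program* with *target* $\tau$, which consists of all constraints of $A$ and the equation $z_i^A=0$. A pattern is marked only after it has been the target of a face program.

**(L3)** For every processed full pattern $A$ and every $c\ne y$, it solves the program with all constraints of $A$ and the equation $f_c^A=f_y^A$.

GeoCert's face programs have the form in (L2), with $A$ full and $i$ arbitrary.

### 4.2 Our Approach: LazyCert

LazyCert starts each test with one constraint. It adds another only when the test reaches the front of the queue with a solution outside its region. That solution lies within distance $r$ of $x$. By Lemma 3.3, the added constraint therefore corresponds to a local neighbor, although $r$ is not yet known.

**Algorithm 1: LazyCert**

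Subroutine $\texttt{open}(\pi,u)$:

1. Set $u(\pi)=u$.
2. For each test $(\pi,g)$, solve $\Pi(\pi,g,\emptyset)$ and queue it by its value.
3. If $\pi$ is not full, call $\texttt{open}$ on its inherited child and $u$.

Main routine: call $\texttt{open}$ on the empty pattern and $x$, then repeat the following.

1. Remove a program $\Pi(\pi,g,J)$ of least value $d$ from the queue. Decision tests win ties.
2. If $d\ge U$, return $U$. Otherwise let $w$ be the program's minimizer.
3. If $w\notin P_\pi$, add $\texttt{exit}(\pi,u(\pi),w)$ to $J$, re-optimize, and queue the program again.
4. If $w\in P_\pi$, return $d$ for a decision test, or call $\texttt{open}(\bar\pi,w)$ for a neuron test.

The membership check and $\texttt{exit}$ only evaluate affine functions.

**Theorem 4.1** (Correctness of LazyCert). LazyCert returns $r$. It opens each local pattern once and opens no other pattern. Every program $\Pi(\pi,g,J)$ that it forms has $J\subseteq I_r(\pi)$.

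**Theorem 4.2** (Complexity of LazyCert). For every network, norm, input and bound $U$, LazyCert forms exactly $M$ programs. With their final constraint sets, they have the following properties.

1. They map injectively to programs solved by LayerCert-Basic, and the constraints of each are contained in those of its image.
2. Their total size is at most $M(1+\log R)$.
3. The total size of their images is at least $M(N+1)/2$.

Theorem 4.2 counts a growing program once, which suits a solver that can resume after receiving a constraint. Counting every re-optimization gives up to $M(1+\log R)$ solver calls, which may exceed LayerCert's number. The next section charges for every call at its full size. All proofs are in the appendix.

## 5. The SweepCert Framework

If we have the whole list $\mathcal A_{j-1}(\rho)$, we can read the sets $I_\rho(\pi)$ from it. These sets are all we need to compute $\mathcal A_j(\rho)$. SweepCert therefore handles one neuron at a time across all regions. The ball of radius $U$ may meet far more than $R$ regions, so the algorithm takes *widths* $\beta_1,\dots,\beta_N$ and shrinks its radius when a list grows too long.

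**Algorithm 2: SweepCert**

1. Set $\rho=U$. Let $S_0$ contain the empty pattern, with point $x$. For $\pi\in S_j$, write $J(\pi)=\{i:\pi^{(i)}\in S_j\}$.
2. For $j=1,\dots,N$:
   - For each $\pi\in S_{j-1}$, put its inherited child in $S_j$, with point $u(\pi)$.
   - For each $\pi\in S_{j-1}$, solve $\Pi(\pi,g,J(\pi))$ for its neuron test. If the value is below $\rho$, put $\bar\pi$ in $S_j$, with the minimizer as its point.
   - If $|S_j|>\beta_j$, set $\rho$ to the $(\beta_j+1)$-st smallest distance in $S_j$, and delete from $S_j$ all patterns at distance at least $\rho$.
3. Solve $\Pi(\pi,g,J(\pi))$ for every decision test of every $\pi\in S_N$. Let $\delta$ be the least value, or $\infty$ if there is none.
4. If $\delta\le\rho$, return $\delta$. Otherwise return $U$ if $\rho=U$, and report failure if $\rho<U$.

The sets $J$ are cheap to maintain. An index $i<j$ belongs to $J((\pi,s))$ exactly when $i\in J(\pi)$ and $(\pi^{(i)},s)\in S_j$. The index $j$ belongs to it exactly when both children of $\pi$ are in $S_j$.

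**Theorem 5.1** (Certification). Suppose $U\le\epsilon^*$. With infinite widths, SweepCert returns $U$ after solving exactly $M$ programs, once each. These programs satisfy properties 1–3 of Theorem 4.2.

Suppose, for instance, that a program of size $s$ costs $s^a$ for some $a\ge1$. SweepCert then spends at most $M(1+\log R)(N+1)^{a-1}$ in the solver. By Jensen's inequality, LayerCert-Basic spends at least $M((N+1)/2)^a$. The ratio is at least $2^{-a}(N+1)/(1+\log R)$.

**Theorem 5.2** (Measurement). Let $U$ be arbitrary. Run SweepCert repeatedly, doubling a parameter $B$ after each failure. Both schedules below return $r$, and the bounds count all runs.

- **(a)** Start at $B=1$ and use $\beta_j=B$. Fewer than $4(N+C-1)R$ programs are solved, and their average size is below $2+\log R$.
- **(b)** Start at $B=N+C-1$ and use $\beta_j=\lfloor B/(N-j+C-1)\rfloor$. Fewer than $4M(1+\ln(N+1))$ programs are solved, and their average size is below $2+\log M$.

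Schedule (b) passes $O(M\log N\log M)$ constraints to the solver. On the same instance, LayerCert-Basic passes at least $M(N+1)/2$.

## 6. Sharpness of the Bounds

A *subprogram* of a program keeps a subset of its inequalities. We say that it *excludes* the program if its value is at least $r$.

**Theorem 6.1** (Lower bound for subprograms). For all integers $k,m\ge1$ and every $\ell_p$ norm, there is an instance with two hidden layers, $C=2$, $N=m+2k+1$ and $R=2^k$ that has the following property. GeoCert has $mR$ face programs of value at least $r$ such that any family of subprograms excluding all of them contains $mR$ distinct programs, each of size at least $1+\log R$.

Here $M\le(m+2k+2)R$. As $m/k\to\infty$, such a family therefore needs $(1-o(1))M$ programs and $(1-o(1))M(1+\log R)$ constraints. This matches Theorems 4.2 and 5.1, and it matches Theorem 5.2(a) up to a constant factor. The lower bound does not apply to methods that introduce other inequalities, such as convex relaxations of ReLUs.

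Lim et al. also discard constraints whose hyperplanes miss the ball (their Appendix C). This does not close the gap. In our example, LayerCert-Basic solves all $mR$ of these programs, and each keeps at least $m$ constraints after that pruning.

## 7. Conclusion

The average program size needed for exact geometric verification is logarithmic in the number of nearby regions, whatever the number of neurons. Our results are theoretical, and $R$ itself can be exponential in $N$. We leave open whether the factor $\log N$ in Theorem 5.2(b) can be removed, and whether a comparable size bound can hold for every program at once.

## Appendix A. Proofs for LazyCert

### A.1 Lemmas on Activation Regions

**Lemma A.1.** Let $\sigma$ have length $j$. Then $v\in P_\sigma$ if and only if $\sigma_iz_i(v)\ge0$ for all $i\le j$. On $P_\sigma$, the affine functions of Definition 3.1 agree with the true pre-activations and outputs. In particular, if $v\in P_\sigma$ and $z_i^\sigma(v)=0$ for some $i\le j$, then $v\in P_{\sigma^{(i)}}$.

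*Proof.* Suppose $\sigma_tz_t(v)\ge0$ for all $t<i$. Then each replaced ReLU before neuron $i$ returns its true value at $v$, so $z_i^\sigma(v)=z_i(v)$. The same holds for the output when all $N$ signs are consistent. Induction on $i$ gives the first two claims. The last follows from the first, since $z_i(v)=0$ is consistent with either sign. ∎

*Proof of Lemma 3.3.* Let $i=\texttt{exit}(\sigma,u,w)$ and $v=u+t_i(w-u)$. Since $0\le t_i<1$, convexity gives $\|v-x\|<\rho$. A constraint satisfied by $w$ holds on the whole segment. A constraint violated by $w$ holds at $v$ by the minimality of $t_i$. Thus $v\in P_\sigma$, and $z_i^\sigma(v)=0$. Lemma A.1 gives $v\in P_{\sigma^{(i)}}$, so $i\in I_\rho(\sigma)$.

For the consequence, take $u$ to be a nearest point of $P_\sigma$. Any $w\notin P_\sigma$ within distance $\rho$ violates the constraint $\texttt{exit}(\sigma,u,w)$, whose index lies in $I_\rho(\sigma)$. ∎

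*Proof of Lemma 3.4.* We recall the standard induction on $j$, with $0\log0=0$. The case $j=0$ is trivial. Split $S$ by its last coordinate into parts of sizes $a\le b$. At most $a$ edges join the parts, so the degree sum is at most $a\log a+b\log b+2a$. The binary entropy $H$ is concave, so $H(q)\ge2q$ on $[0,1/2]$. Therefore

$$(a+b)\log(a+b)-a\log a-b\log b=(a+b)H\!\left(\frac a{a+b}\right)\ge2a.\qquad∎$$

The next lemma lets us dispense with any assumption on ties.

**Lemma A.2.** If $\epsilon^*<\infty$, there are $\sigma^*\in\mathcal A_N(\epsilon^*)$, $c\ne y$ and $v^*\in P_{\sigma^*}$ with $\|v^*-x\|=\epsilon^*$ and $f_c(v^*)\ge f_y(v^*)$.

*Proof.* Let $v^*$ and $c$ attain $\epsilon^*$. Finitely many full regions cover the points $x+(1-1/t)(v^*-x)$ for $t=1,2,\dots$. One region contains infinitely many of them. Its distance is below $\epsilon^*$, and it contains $v^*$ because it is closed. ∎

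### A.2 Correctness Proof

*Proof of Theorem 4.1.* We maintain two invariants:

- Every opened $\pi$ is local, and $u(\pi)$ is a nearest point of $P_\pi$.
- Every program $\Pi(\pi,g,J)$ has $J\subseteq I_r(\pi)$.

They hold after the initial call because $r>0$.

Consider the start of an iteration, and let $\sigma$ be an unopened pattern. Its shortest unopened prefix is the tested child of an opened pattern, and the program for that test is still queued. Its constraints are among those of $\sigma$. Hence

$$\text{the queue holds a neuron test of value at most }d(\sigma).\tag{1}$$

If $\epsilon^*<\infty$, take $\sigma^*$ from Lemma A.2. If it is unopened, (1) gives a queued neuron test of value below $\epsilon^*$. If it is opened, one of its decision tests has value at most $\epsilon^*$. That test is still queued, because a removed decision test is requeued unless the algorithm stops. By the tie rule, the removed value $d$ is at most $\epsilon^*$, and it is strictly smaller for a neuron test.

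So whenever $d<U$, we have $d\le r$, with $d<r$ for a neuron test. This conclusion is immediate if $\epsilon^*=\infty$.

In step 3, Lemma 3.3 with $\rho=r$ shows that the new index lies in $I_r(\pi)$. For a neuron test in step 4, the point $w$ lies in $P_{\bar\pi}$ and minimizes the distance over a superset of $P_{\bar\pi}$. It is therefore a nearest point, and $d(\bar\pi)=d<r$. It is also a nearest point for the inherited children opened by that call. Both invariants persist.

An iteration that does not return either adds a new index to some $J$ or opens a new pattern, so the algorithm terminates. No pattern is opened twice, since the test that opens it leaves the queue.

If step 2 returns, then $U\le d\le\epsilon^*$, so $U=r$. If step 4 returns, Lemma A.1 gives $f_c(w)\ge f_y(w)$. Thus $\epsilon^*\le d\le r$, and $d=r$. In both cases the least queued value was at least $r$. By (1), every local pattern has been opened. ∎

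### A.3 Main Proof

*Proof of Theorem 4.2.* By Theorem 4.1, there is one program for each of the $M$ tests of local patterns, and each has $J\subseteq I_r(\pi)$. We use nothing else about the algorithm.

**Size of our programs.** By Lemma 3.4, for every $j$,

$$\sum_{\pi\in\mathcal A_j(r)}\bigl(1+|I_r(\pi)|\bigr)\le R_j(1+\log R_j)\le R_j(1+\log R).$$

Sum this over $j<N$ and add $C-1$ copies of the case $j=N$. This proves property 2.

**The injection.** Send each decision test to the program in (L3) with the same pattern and class. That program is solved by (L1), and it contains our constraints.

Now consider the neuron test of a local pattern $\pi$ of length $j-1$, where neuron $j$ lies in layer $l$. For a local pattern $\alpha$ of length at most $N_l$, let $e(\alpha)$ be its extension to length $N_l$ through inherited children. This extension is local. Define

$$\tau(\pi)=\begin{cases}e(\bar\pi)&\text{if }\bar\pi\text{ is local},\\ e(\pi)^{(j)}&\text{otherwise.}\end{cases}$$

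In both cases $\tau=\tau(\pi)$ extends $\bar\pi$.

First, $\tau$ determines $\pi$. If $\tau$ is local, we are in the first case, and $j$ is the last position at which $\tau$ does not follow the inherited child. If $\tau$ is not local, we are in the second case, and $\bar\pi$ is its shortest nonlocal prefix.

Second, $\tau^{(i)}$ is local for some $i$ in layer $l$. In the second case, take $i=j$. In the first case, let $w=u(\pi)$, which lies in the region of the inherited child of $\pi$. There are two possibilities.

- If $w\in P_\tau$, it satisfies both signs for neuron $j$. Then $z_j(w)=0$, and $\tau^{(j)}$ is local by Lemma A.1.
- If $w\notin P_\tau$, Lemma 3.3 gives an index $i\in I_r(\tau)$ whose constraint $w$ violates. Since $w\in P_\pi$, we have $j\le i\le N_l$.

By (L1), LayerCert-Basic processes $\tau^{(i)}$. By (L2), $\tau$ is the target of a face program at that time or earlier. Send our test to the first such program. Distinct tests have distinct targets, so the map is injective.

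This face program consists of the constraints of some $A=\tau^{(i')}$, with $i'$ in layer $l$, and the equation $z_{i'}^A=0$. The patterns $A$ and $\tau$ agree on earlier layers, so $z_t^A=z_t^\tau$ for all $t\le N_l$. The equation supplies both signs for neuron $i'$. The face program thus contains every constraint of $\tau$. Our constraints are among those of its prefix $\bar\pi$, which proves property 1.

**Size of the images.** The image of a test of neuron $j$ has size at least $j$, and the image of a decision test has size $N+1$. The sequence $R_j$ is nondecreasing, so Chebyshev's sum inequality gives

$$\sum_{j=1}^NjR_{j-1}\ge\frac{N+1}2\sum_{j=0}^{N-1}R_j.$$

Adding the decision tests proves property 3. ∎

*Remark.* No target $\tau(\pi)$ follows inherited children throughout its last layer. The proof therefore also covers an implementation of LayerCert that marks the output of its `next_layer` routine, provided both algorithms choose the same nearest points.

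## Appendix B. Proofs for SweepCert

**Lemma B.1.** After round $j$ of SweepCert, $S_j=\mathcal A_j(\rho)$ for the current $\rho$, and the stored points are nearest points. Any returned value equals $r$. If $\beta_j\ge R_j$ for all $j$, the run does not fail.

*Proof.* The first claim holds for $j=0$. Assume it for $j-1$, so that $J(\pi)=I_\rho(\pi)$ for all $\pi\in S_{j-1}$. Every member of $\mathcal A_j(\rho)$ is a child of a member of $S_{j-1}$, and inherited children keep their nearest points.

The program for $\bar\pi$ has value at most $d(\bar\pi)$. If that value is below $\rho$, Lemma 3.3 places its minimizer in $P_\pi$, and hence in $P_{\bar\pi}$. So $\bar\pi$ is inserted exactly when $d(\bar\pi)<\rho$, and it receives a nearest point. Lowering $\rho$ and deleting the patterns at distance at least $\rho$ preserves the claim.

Now let $\rho$ be the final radius. If $\delta\le\rho$, Lemmas 3.3 and A.1 show that the corresponding minimizer satisfies $f_c\ge f_y$, so $\epsilon^*\le\delta$. Conversely, if $\epsilon^*\le\rho$, the pattern of Lemma A.2 lies in $S_N$, so $\delta\le\epsilon^*$. Thus $\delta\le\rho$ holds exactly when $\epsilon^*\le\rho$, and in that case $\delta=\epsilon^*$. Both return statements therefore give $r$, and failure occurs only if $\rho<r$.

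Finally, only $R_j$ patterns of length $j$ have distance below $r$. If $\beta_j\ge R_j$, the $(\beta_j+1)$-st smallest distance is at least $r$. So $\rho$ never falls below $r$. ∎

*Proof of Theorem 5.1.* Here $\rho=U=r$ throughout. By Lemma B.1, the run returns $U$ and solves $\Pi(\pi,g,I_r(\pi))$ once for each test of each local pattern. The proof of Theorem 4.2 applies unchanged. ∎

*Proof of Theorem 5.2.* Under either schedule, each list from which programs are formed has at most $B$ members. By Lemma 3.4, those programs have average size at most $1+\log B$.

For (a), Lemma B.1 guarantees success once $B\ge R$. Every value of $B$ used is thus below $2R$, and these values sum to less than $4R$. One run solves at most $(N+C-1)B$ programs.

For (b), put $m_j=N-j+C-1$. Monotonicity of the $R_j$ gives $M\ge m_jR_j$ for $0\le j\le N$. In particular, the initial value $B=m_0$ is at most $M$. Once $B\ge M$, we have $\beta_j\ge R_j$ for all $j$, and the run succeeds. Every value of $B$ used is thus below $2M$, and these values sum to less than $4M$. One run solves at most

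$$\sum_{j=0}^{N-1}\frac B{m_j}+(C-1)\frac B{m_N}\le B\bigl(1+\ln(N+1)\bigr)$$

programs. ∎

## Appendix C. Proof of the Lower Bound

*Proof of Theorem 6.1.* Take inputs $v=(v_0,\dots,v_k)$, with $x=0$ and $U=1$. The first layer has pre-activations $v_i+2$ for $0\le i\le k$ and $v_i$ for $i\in[k]$. Write $\tilde v_i=\operatorname{relu}(v_i+2)-2$ and $a_j=j/(4m)$. The second layer has pre-activations

$$h_j(v)=-8\sum_{i=1}^k\bigl(2\operatorname{relu}(v_i)-\tilde v_i\bigr)+2a_j\tilde v_0-a_j^2-2,\qquad j\in[m].$$

The outputs are $f_1=1-\sum_j\operatorname{relu}(h_j)$ and $f_2=0$.

On the closed unit ball we have $\tilde v_i=v_i$ and $2\operatorname{relu}(v_i)-v_i=|v_i|$. Hence $h_j\le v_0^2-2<0$ and $f=(1,0)$ there, so $r=1$. A local full pattern $\sigma$ has all neurons $v_i+2$ on and the whole second layer off. Its remaining signs $s_1,\dots,s_k$ are arbitrary. Thus $R=2^k$, and

$$h_j^\sigma(v)=-8\sum_{i=1}^ks_iv_i+2a_jv_0-a_j^2-2.$$

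Let $F(\sigma,j)$ be the face program with the constraints of $\sigma$ and the equation $h_j^\sigma=0$. It has no feasible point in the closed unit ball. Consider a subprogram that excludes it. The subprogram must contain $h_j^\sigma\ge0$, because the origin satisfies every other inequality of $F(\sigma,j)$.

Suppose that it omits $s_iv_i\ge0$ for some $i\in[k]$. Define $w$ by

$$w_0=a_j,\qquad w_i=-s_i\,\frac{2-a_j^2}{8},$$

with all other coordinates zero. Then $\|w\|_p\le\frac14+\frac14<1$, and

$$h_{j'}^\sigma(w)=-(a_j-a_{j'})^2\qquad\text{for all }j'\in[m].$$

So $w$ satisfies every inequality of $F(\sigma,j)$ except the omitted one, which contradicts exclusion. The subprogram therefore has size at least $k+1=1+\log R$.

Its only constraint violated at the origin is $h_j^\sigma\ge0$, and these halfspaces are distinct for distinct pairs $(\sigma,j)$. Hence the $mR$ face programs require $mR$ distinct subprograms. ∎

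It remains to justify the comparison with pruning in Section 6. The target of $F(\sigma,j)$ has $\sigma$ as its only local neighbor across a second-layer neuron, so LayerCert-Basic solves every $F(\sigma,j)$. The points $w$ show that all $m$ hyperplanes $h_j^\sigma=0$ meet the unit ball, so pruning removes none of them.
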